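# Rectified Spectral Method: ReLU Recurrent Networks Match the Best Square-Root Basis of a Nonlinear Filter up to Its Memory Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spectral filter represents the conditional density of a hidden state in a finite orthonormal basis. Which basis is best, and can a recurrent neural network do as well as that basis? We answer both questions for expansions of the square root of the density. The signal may be any Markov chain, observed through any measurable sensor in nondegenerate additive Gaussian noise. The Galerkin recursion for the square root does not amplify errors: its mean squared error is at most the sum of the best-approximation errors of the exact filter. Over $K$ steps, the leading eigenfunctions of an explicit operator are therefore optimal up to a factor $K$. Moreover, the recursion is exactly an average of rectifiers gated by the likelihood. Consequently, for a statistic with values in $[0,1]$, a ReLU network with $n$ hidden states and $\tilde O(n\tau^2/\epsilon)$ units follows the optimal filter for $2\tau$ steps with mean squared error at most $4\tau\delta_n+\epsilon$, where $\delta_n$ is the eigenvalue tail. For a stationary signal, two staggered copies keep this accuracy on the whole timeline, up to the cost of discarding observations older than $\tau$. All constants are absolute. The factor $\tau$ is necessary for networks of polynomial size. The quadratic dependence of the number of weights on $n$ is optimal, up to logarithms, at polylogarithmic depth.

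**Key words:** Nonlinear filtering, Recurrent neural network, Spectral method, Optimal basis, Hellinger distance

## 1 Introduction

The aim of filtering is to compute the conditional law of a hidden state as noisy observations arrive. For a nonlinear system this law moves in an infinite-dimensional space, so every practical filter must compress it.

Spectral methods compress it by expansion in a basis. The basis may be classical, as in the Hermite method [12], or extracted from computed solutions, as in proper orthogonal decomposition [19]. Recurrent neural networks (RNNs) learn a compression from data. Universal approximation theorems show that accurate neural filters exist [11, 6], also uniformly in time under additional conditions [3]. They do not compare the size of the network with the size of the best basis.

Sun, Chen and Yau [17] connected the two approaches. Their recurrent neural network spectral method reads the hidden state as a vector of spectral coefficients. They state the choice of an optimal orthonormal basis as an open problem, and propose network training as a heuristic for it. Their finite-time estimate has a constant exponential in the horizon. Their whole-timeline theorem assumes that $P[\sup_k|y_k|\ge L]\to0$ as $L\to\infty$, whereas this probability equals one under nondegenerate Gaussian noise.

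The main obstacle is that a good basis need not give a good recursion. The basis fits the exact filter, but the algorithm projects its own perturbed iterates. Bounding their projection errors by the triangle inequality loses a constant factor at every step.

In this paper we remove that obstacle by expanding the square root of the density. We call the result the *rectified spectral method*. Our contributions are as follows.

1. **Quasi-optimality.** For every system and every basis, the mean squared error of the method is at most the sum of the mean squared projection errors of the *exact* filter (Theorem 2).
2. **The optimal basis.** Among square-root expansions over $K$ steps, the leading eigenfunctions of the operator (5) are optimal up to a factor $K$ (Corollary 1).
3. **Networks match this basis.** For bounded statistics, a ReLU network with $n$ hidden states and a number of units nearly linear in $n$ attains the same bound, up to a factor two and a prescribed tolerance (Theorem 1). For stationary signals the guarantee extends to the whole timeline, with an additional memory term. A time-averaged version holds for near-minimizers of the usual training loss (Corollary 2).
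4. **Sharpness.** The factor for the memory length is necessary at polynomial size. The quadratic number of weights is necessary, up to logarithms, at polylogarithmic depth (Theorems 3 and 4).

Several ingredients have earlier sources. Square roots of densities appear in the projection filter [4], in Fourier filters [5], and in the tensor-train method of Zhao and Cui [21]. The analysis in [21] accumulates the errors made on the algorithm's own intermediate functions. Monotonicity of fidelity along an exact filter is due to Rouchon [14], and our sum of squared errors resembles Oseledets' bound for tensor trains [13]. Closest in spirit is the work of Liu and Moitra [10], who use relative-entropy projections to stop errors from compounding in sequence models of exactly low rank. Here no rank condition is imposed, the error factor is independent of $n$, and the projection is linear. An operator like (5) describes the memory of quantum models of stochastic processes [7]. The sampling of neurons follows the Maurey–Barron method [1], made uniform by the chaining argument of Rudelson and Vershynin [15].

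Section 2 fixes the setting and Section 3 describes the method. Section 4 states the convergence results and gives the main arguments. Section 5 contains examples, including the lower bounds. The remaining proofs are in Section 6, and Section 7 concludes.

The letters $C$ and $c$ denote positive absolute constants unless otherwise specified. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms of vectors, and $\|\cdot\|$ for the norm of $L^2(\mu)$.

**Table 1.** List of notations

| Meaning | Notation | Equation |
|---|---|---|
| Conditional density | $\pi_k$ | (2) |
| Loss of a square-root approximation | $\ell(\pi,u)$ | (3) |
| Amplitude operator and its eigenvalue tail | $\Sigma,\ \delta_n$ | (5) |
| Recurrent cell | $(\Phi,\beta,a_0)$ | (7) |
| Square-root update | $T_y$ | (9) |
| Cost of a finite memory | $\omega(\tau)$ | (18) |

## 2 Preliminaries

We consider the system
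$$
x_{k+1}=\varphi(x_k,v_k),\qquad y_{k+1}=h(x_{k+1})+w_{k+1},\qquad k\ge0, \tag{1}
$$
with $x_k\in\mathbb R^d$ and $y_k\in\mathbb R^m$. The maps $\varphi$ and $h$ are Borel. The variables $x_0,v_k,w_k$ are independent, the $v_k$ have a common law, and $w_k\sim N(0,R)$ with $R$ positive definite. Thus the signal is an arbitrary time-homogeneous Markov chain. Let $P$ be its kernel, and let $q(y|x)$ be the density of $N(h(x),R)$.

We fix a Borel statistic $f:\mathbb R^d\to[0,1]$. Put $\mathcal Y_k=\sigma(y_1,\dots,y_k)$ and $\hat f_k=\mathbb E[f(x_k)|\mathcal Y_k]$.

Densities of the state are taken with respect to a $\sigma$-finite measure $\mu$ that dominates the law $\nu_0$ of $x_0$ and satisfies $\mu P\ll\mu$. Lebesgue measure will do when the initial and transition densities exist. In general, take $\mu=\sum_{k\ge0}2^{-k}(\nu_0+\gamma)P^k$ with $\gamma$ standard Gaussian. In either case $L^2(\mu)$ is infinite-dimensional.

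The prediction operator $\mathcal F$ on $L^1(\mu)$ sends $\rho$ to the density of $(\rho\mu)P$. It is linear, positive and integral-preserving. Let $p_k$ be the joint density of $y_{1:k}$, with $p_0=1$. The conditional density $\pi_k$ of $x_k$ given $\mathcal Y_k$ satisfies
$$
p_{k+1}\pi_{k+1}=q(y_{k+1}|\cdot)\,\mathcal F(p_k\pi_k). \tag{2}
$$

We call the unit vector $\sqrt{\pi_k}\in L^2(\mu)$ the *amplitude* of the filter. An approximation $u$ need not be normalized, so we measure its error by
$$
\ell(\pi,u)=\min_{t\in\mathbb R}\|\sqrt\pi-tu\|^2\in[0,1]. \tag{3}
$$
This loss controls every statistic with values in $[0,1]$. For $u\ne0$,
$$
\Big|\int f\pi\,d\mu-\frac{\int fu^2\,d\mu}{\|u\|^2}\Big|^2\le\ell(\pi,u). \tag{4}
$$
Indeed, for $\|u\|=1$ the difference is at most
$$
\tfrac12\int|\pi-u^2|\,d\mu\le\tfrac12\|\sqrt\pi-u\|\,\|\sqrt\pi+u\|=\big(1-\langle\sqrt\pi,u\rangle^2\big)^{1/2}.
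$$

Fix a memory length $\tau\ge1$ and put $K=2\tau$. Define
$$
\Sigma=\frac1K\sum_{k=0}^{K-1}\mathbb E\big[\sqrt{\pi_k}\otimes\sqrt{\pi_k}\,\big],\qquad \delta_n=\sum_{i>n}\lambda_i, \tag{5}
$$
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Sigma$. This operator is positive and has trace one, so $\delta_n\to0$. Its eigenvalues do not depend on the dominating measure, because multiplication by the square root of a Radon–Nikodym derivative is an isometry.

If $\Pi$ is the orthogonal projection onto a closed subspace $V$, we write $r_k=\|(I-\Pi)\sqrt{\pi_k}\|^2$. Then
$$
\sum_{k<K}\mathbb E\,r_k=K\operatorname{tr}\big((I-\Pi)\Sigma\big). \tag{6}
$$

A *cell* consists of an initial vector $a_0$ and two feedforward ReLU networks $\Phi$ and $\beta$. They have linear output units and may have skip connections. The cell computes
$$
a_{k+1}=\Phi(a_k,y_{k+1})\qquad\text{and outputs }\beta(a_k), \tag{7}
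$$
where the value of $\beta$ is always clipped to $[0,1]$. The same weights are used at every step. The number $W$ of weights includes the biases and the entries of $a_0$, and $L$ denotes the depth.

A feedforward ReLU architecture with $W$ weights and depth $L$ has pseudo-dimension $O(WL\log 2W)$ [2]. Unrolling (7) therefore shows that, for a fixed architecture, the maps $y_{1:k}\mapsto\beta(a_k)$ have pseudo-dimension at most
$$
Ck^2WL\log(2kW),\qquad k\ge1. \tag{8}
$$

## 3 Rectified Spectral Method

The method has two steps. We first project the recursion for the amplitude onto a subspace. We then write the projected recursion as an average of rectifiers and keep finitely many of them.

### 3.1 Projecting the Amplitude

For $u\in L^2(\mu)$ define
$$
T_yu=\sqrt{q(y|\cdot)\,\mathcal F(u^2)}. \tag{9}
$$
By (2), the unnormalized amplitude $s_k=\sqrt{p_k\pi_k}$ satisfies $s_{k+1}=T_{y_{k+1}}s_k$. The map $T_y$ is nonlinear, but $T_y(tu)=|t|\,T_yu$. The next lemma is the data-processing inequality for the Hellinger distance, written for signed functions.

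**Lemma 1.** *For all $u,u'\in L^2(\mu)$, we have $\int\|T_yu\|^2dy=\|u\|^2$ and*
$$
\int\|T_yu-T_yu'\|^2\,dy=\Big\|\sqrt{\mathcal F(u^2)}-\sqrt{\mathcal F(u'^2)}\Big\|^2\le\|u-u'\|^2. \tag{10}
$$

*Proof.* The equalities hold because $\int q(y|x)\,dy=1$ and $\mathcal F$ preserves integrals. Almost everywhere, $\mathcal F((u+tu')^2)\ge0$ for all rational $t$. Hence $|\mathcal F(uu')|^2\le\mathcal F(u^2)\mathcal F(u'^2)$. Taking square roots and integrating gives
$$
\Big\langle\sqrt{\mathcal F(u^2)},\sqrt{\mathcal F(u'^2)}\Big\rangle\ge|\langle u,u'\rangle|. \tag{11}
$$
Expanding the squares in (10) completes the proof. □

The projected recursion on a subspace $V$ is
$$
u_0=\Pi\sqrt{\pi_0},\qquad u_{k+1}=\Pi\,T_{y_{k+1}}u_k. \tag{12}
$$
When $u_k\ne0$, its estimate of $\pi_k$ is the probability density $u_k^2/\|u_k\|^2$.

### 3.2 Representing the Recursion by Rectifiers

Let $\psi=(\psi_1,\dots,\psi_n)^\top$ be an orthonormal basis of $V$. Define the matrix function $G=\mathcal F(\psi\psi^\top)$ entrywise. It is positive semidefinite almost everywhere, and $\int G\,d\mu=I_n$. If $u=a\cdot\psi$, then $\Pi T_yu$ has coefficient vector
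$$
\eta(a,y)=\int\psi(x)\sqrt{q(y|x)}\,\sqrt{a^\top G(x)a}\;\mu(dx). \tag{13}
$$

Let $\varrho=(|\psi|^2+\operatorname{tr}G)/(2n)$, which is a probability density. Draw $X\sim\varrho\mu$ and, independently, $\xi\sim N(0,I_n)$. Put
$$
\mathbf c=\frac{\psi(X)}{\sqrt{\varrho(X)}},\qquad \mathbf g=\frac{G(X)^{1/2}\xi}{\mathbb E|\xi_1|\,\sqrt{\varrho(X)}}. \tag{14}
$$
Since $\mathbb E|\xi\cdot z|=|z|\,\mathbb E|\xi_1|$ for every vector $z$, we obtain the exact identity
$$
\eta(a,y)=\mathbb E\Big[\mathbf c\,\sqrt{q(y|X)}\;|\mathbf g\cdot a|\Big]. \tag{15}
$$
An absolute value is a sum of two ReLU units. So (12) is one infinitely wide layer of rectifiers, gated by the observation. This holds for every transition kernel and every basis.

### 3.3 Implementation of the Rectified Spectral Method

With $M$ independent draws $(X_i,\mathbf c_i,\mathbf g_i)$, we replace (15) by
$$
\hat\eta(a,y)=\frac1M\sum_{i=1}^M\mathbf c_i\sqrt{q(y|X_i)}\;|\mathbf g_i\cdot a|. \tag{16}
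$$
The map is positively homogeneous in $a$, so the state may be rescaled after each step. The gates, the rescaling and the readout are all realized by ReLU units in Lemma 3 below.

On the whole timeline we run two copies of a cell. Each is reset to $a_0$ every $2\tau$ steps, the resets are $\tau$ steps apart, and the older copy is read. Precisely, the *staggered output* $o_k$ is the output of the cell after it has read $y_{t(k)+1},\dots,y_k$, where
$$
t(k)=\tau\max\{0,\lfloor k/\tau\rfloor-1\}. \tag{17}
$$
The age $k-t(k)$ equals $k$ for $k<2\tau$, and it lies in $\{\tau,\dots,2\tau-1\}$ for all $k\ge\tau$.

**Table 2.** Framework of the rectified spectral method

| Step | Operation |
|---|---|
| 1. Basis | Take the $n$ leading eigenfunctions of $\Sigma$. |
| 2. Rectifiers | Draw $M$ triples according to (14). |
| 3. Recursion | Start from the coefficients of $\Pi\sqrt{\pi_0}$. Apply (16) and rescale. |
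| 4. Readout | Output $a^\top H_fa/(a^\top a)$, where $H_f=\int f\psi\psi^\top d\mu$. |
| 5. Long runs | Use two copies with the schedule (17). |

## 4 Convergence Analysis

The finite-time results need no assumption beyond (1). For the whole timeline we use the following one.

**Assumption 1.** *The signal is stationary: $\nu_0P=\nu_0$.*

Under this assumption, $\mathrm{mmse}_k=\mathbb E|f(x_k)-\hat f_k|^2$ is also the least error attainable at any later time from the last $k$ observations. It is therefore nonincreasing in $k$, and
$$
\omega(\tau)=\mathrm{mmse}_\tau-\lim_{k\to\infty}\mathrm{mmse}_k \tag{18}
$$
tends to zero as $\tau\to\infty$. This is the cost of discarding observations older than $\tau$. Filter stability affects the rate at which it decays, but it is not assumed.

Our main result is the following.

**Theorem 1.** *Let $n,m,\tau\ge1$ and $0<\epsilon<1$, and put $\Lambda=\log(4mn\tau/\epsilon)$. There is a cell architecture, depending only on $(n,m,\tau,\epsilon)$, with hidden dimension $n$, depth at most $C\Lambda^2$, and at most*
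$$
C\,\frac{n\tau^2}{\epsilon}\Lambda^6\ \text{ units}\qquad\text{and}\qquad C(n+m)\frac{n\tau^2}{\epsilon}\Lambda^6\ \text{ weights},
$$
*with the following property. For every system (1) and every Borel $f:\mathbb R^d\to[0,1]$, the weights can be chosen so that:*

*(i) For $0\le k<2\tau$,*
$$
\mathbb E|\hat f_k-\beta(a_k)|^2\le4\tau\delta_n+\epsilon. \tag{19}
$$

*(ii) Under Assumption 1, the staggered output satisfies*
$$
\sup_{k\ge0}\mathbb E|\hat f_k-o_k|^2\le\omega(\tau)+4\tau\delta_n+\epsilon. \tag{20}
$$

The state dimension, the noise levels and the regularity of $\varphi$ and $h$ enter only through $\delta_n$ and $\omega(\tau)$. Choosing first $\tau$ and then $n$ makes (20) arbitrarily small for every stationary system. The two parts are proved in the next two subsections.

### 4.1 Convergence analysis in a finite time interval

We begin with the recursion (12).

**Theorem 2.** *For every system (1), every closed subspace $V\subset L^2(\mu)$ and every $k\ge0$,*
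$$
\mathbb E\,\ell(\pi_k,u_k)\le\int\|s_k-u_k\|^2\,dy_{1:k}\le\sum_{j=0}^k\mathbb E\,r_j. \tag{21}
$$
*Moreover, for every $\alpha>0$,*
$$
P\Big[\max_{j\le k}\ell(\pi_j,u_j)\ge\alpha\Big]\le\frac1\alpha\sum_{j=0}^k\mathbb E\,r_j. \tag{22}
$$

*Proof.* Fix $y_{1:k}$, and let $p(y)$ be the conditional density of $y_{k+1}$. By (2), $T_y\sqrt{\pi_k}=\sqrt{p(y)}\sqrt{\pi_{k+1}}$ when $y_{k+1}=y$. For any $u\in L^2(\mu)$, Pythagoras' theorem gives
$$
\|T_y\sqrt{\pi_k}-\Pi T_yu\|^2=p(y)\,r_{k+1}+\|\Pi(T_y\sqrt{\pi_k}-T_yu)\|^2.
$$
Drop the last projection, integrate over $y$, and apply Lemma 1:
$$
\begin{aligned}
\int\|T_y\sqrt{\pi_k}-\Pi T_yu\|^2dy
&\le\mathbb E[r_{k+1}|\mathcal Y_k]+\Big\|\sqrt{\mathcal F\pi_k}-\sqrt{\mathcal F(u^2)}\Big\|^2\\
&\le\mathbb E[r_{k+1}|\mathcal Y_k]+\|\sqrt{\pi_k}-u\|^2 .
\end{aligned}\tag{23}
$$

Take $u=u_k/\sqrt{p_k}$, multiply by $p_k$, and integrate over $y_{1:k}$. This shows that the middle term of (21) increases by at most $\mathbb E\,r_{k+1}$ in one step. Its initial value is $r_0$, which proves the second inequality in (21). The first follows from $p_k\,\ell(\pi_k,u_k)=\min_t\|s_k-tu_k\|^2$.

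Next take $u=tu_k$ in (23), where $t$ is a minimizer in (3). Then $\Pi T_yu=|t|\,u_{k+1}$, so
$$
\mathbb E[\ell(\pi_{k+1},u_{k+1})|\mathcal Y_k]\le\ell(\pi_k,u_k)+\mathbb E[r_{k+1}|\mathcal Y_k].
$$
For fixed $k$, the process $\ell(\pi_j,u_j)+\sum_{i=j+1}^k\mathbb E[r_i|\mathcal Y_j]$, $0\le j\le k$, is thus a nonnegative supermartingale. It starts at $\sum_{i\le k}\mathbb E\,r_i$, and the maximal inequality gives (22). □

The right side of (21) involves only the exact filter, so it can be minimized over $V$ directly.

**Corollary 1.** *(i) If $V$ is spanned by $n$ leading eigenfunctions of $\Sigma$, then (12) satisfies*
$$
\max_{k<K}\mathbb E\,\ell(\pi_k,u_k)\le K\delta_n.
$$

*(ii) Let $V$ be any $n$-dimensional subspace, and let $u'_k\in V$ be any $\mathcal Y_k$-measurable estimates, recursive or not. If $(e_i)$ are orthonormal eigenfunctions corresponding to $(\lambda_i)$, then*
$$
\frac1K\sum_{k<K}\mathbb E\,\ell(\pi_k,u'_k)\ge\sum_i\lambda_i\|(I-\Pi)e_i\|^2\ge\delta_n.
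$$

*Proof.* Part (i) follows from (21) and (6). For (ii), we have $\ell(\pi_k,u'_k)\ge r_k$, so (6) gives the first inequality. The numbers $\|\Pi e_i\|^2$ lie in $[0,1]$ and sum to at most $n$. Hence $\sum_i\lambda_i\|\Pi e_i\|^2\le\lambda_1+\dots+\lambda_n$, which gives the second. □

Part (ii) also shows that any accurate basis nearly contains every eigenfunction whose eigenvalue is large compared with the error.

**Remark 1.** The basis can be computed from exact filter snapshots. Let $\hat\Sigma$ be the empirical version of (5) from $N$ independent trajectories. Then $\mathbb E\|\hat\Sigma-\Sigma\|_{\mathrm{HS}}^2\le1/N$, and a rank-$n$ projection has Hilbert–Schmidt norm $\sqrt n$. The leading eigenprojection $\hat\Pi$ of $\hat\Sigma$ therefore satisfies $\mathbb E\operatorname{tr}((I-\hat\Pi)\Sigma)\le\delta_n+\sqrt{n/N}$.

Two lemmas take us from (12) to a finite network. They are proved in Sections 6.1 and 6.2. In both, $0<\zeta\le1/2$ and $\Lambda_0=\log(2n/\zeta)$.

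**Lemma 2.** *Let $M=\lceil C_1n\zeta^{-2}\Lambda_0^4\rceil$, where $C_1$ is a sufficiently large absolute constant. There is a realization of (16) with $|\mathbf c_i|^2,|\mathbf g_i|^2\le Cn\log M$ for all $i$, such that*
$$
\int|\hat\eta(a,y)-\eta(a,y)|^2dy\le\zeta^2|a|^2\qquad\text{for all }a\in\mathbb R^n. \tag{24}
$$

Uniformity in $a$ is what allows the same weights to be used at every step.

**Lemma 3.** *Let $\mathcal A=\{a\in\mathbb R^n:\frac12\le|a|_1\le2\}$. There are ReLU networks $\Phi,\beta$ and a Borel function $\theta:\mathcal A\times\mathbb R^m\to[0,\infty)$ such that, for all $a\in\mathcal A$:*

*(a) $\int|\eta(a,y)-\theta(a,y)\Phi(a,y)|^2dy\le4\zeta^2|a|^2$;*

*(b) $\Phi(a,y)\in\mathcal A$ whenever $\theta(a,y)>0$;*

*(c) $\big|\beta(a)-a^\top H_fa/|a|^2\big|\le\zeta$.*

*The networks have $O(M\Lambda_0^2)$ units, $O(M(n+m+\Lambda_0^2))$ weights and depth $O(\Lambda_0^2)$. Their architecture depends only on $(n,m,\zeta)$.*

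*Proof of Theorem 1(i).* Let $V$ be as in Corollary 1(i), and apply Lemma 3 with $\zeta=\sqrt\epsilon/(8K)$. The size bounds follow. If $u_0=0$, then $K\delta_n\ge r_0=1$ and (19) is trivial. Otherwise write $u_0=S_0\,a_0\cdot\psi$ with $|a_0|_1=1$ and $S_0>0$.

Run the cell from $a_0$. Put $S_{k+1}=S_k\theta(a_k,y_{k+1})$ while $S_k>0$, and $S_{k+1}=0$ once $S_k=0$. These scale factors are used only in the analysis. By (b), $a_k\in\mathcal A$ whenever $S_k>0$. Define
$$
\tilde u_k=S_k\,a_k\cdot\psi,\qquad D_k=\Big(\int\|\tilde u_k-u_k\|^2dy_{1:k}\Big)^{1/2}.
$$
By (a) and homogeneity,
$$
\int\|\tilde u_{k+1}-\Pi T_{y_{k+1}}\tilde u_k\|^2dy_{k+1}\le4\zeta^2\|\tilde u_k\|^2.
$$
Lemma 1 shows that $\int\|u_k\|^2dy_{1:k}\le1$. It also shows that applying $\Pi T_y$ to both $\tilde u_k$ and $u_k$ does not increase their integrated distance. Thus $D_0=0$ and $D_{k+1}\le D_k+2\zeta(1+D_k)$. Since $2K\zeta\le1$,
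$$
D_k\le(1+2\zeta)^k-1\le4K\zeta\qquad(k<K).
$$
Together with (21) and (6), this yields
$$
\big(\mathbb E\,\ell(\pi_k,\tilde u_k)\big)^{1/2}\le\Big(\int\|s_k-\tilde u_k\|^2dy_{1:k}\Big)^{1/2}\le\sqrt{K\delta_n}+4K\zeta.
$$

If $S_k>0$, then (4) and (c) give $|\hat f_k-\beta(a_k)|\le\ell(\pi_k,\tilde u_k)^{1/2}+\zeta$. If $S_k=0$, the same inequality holds because the loss equals one. Therefore
$$
\mathbb E|\hat f_k-\beta(a_k)|^2\le\big(\sqrt{K\delta_n}+5K\zeta\big)^2\le2K\delta_n+50K^2\zeta^2\le4\tau\delta_n+\epsilon.\qquad\square
$$

### 4.2 Convergence analysis for the whole timeline

*Proof of Theorem 1(ii).* For any cell, write $\mathcal E_j=\mathbb E|\hat f_j-\beta(a_j)|^2$. Let $j=k-t(k)$ be the age at time $k$. By stationarity, $(f(x_k),o_k)$ has the same law as $(f(x_j),\beta(a_j))$. Orthogonality of conditional expectation gives
$$
\mathbb E|\hat f_k-o_k|^2=\mathbb E|f(x_k)-o_k|^2-\mathrm{mmse}_k=\mathcal E_j+\mathrm{mmse}_j-\mathrm{mmse}_k.
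$$
Either $j=k$ or $j\ge\tau$. In both cases
$$
\mathbb E|\hat f_k-o_k|^2\le\omega(\tau)+\mathcal E_{k-t(k)}. \tag{25}
$$
Since $j<2\tau$, (19) completes the proof. □

The network need not be given the basis. Suppose that we have $N$ independent trajectories of $(f(x_k),y_k)$ up to time $K-1$. As in [17], consider the empirical squared loss
$$
\hat{\mathcal L}=\frac1{NK}\sum_{i=1}^N\sum_{k<K}\big|f(x_k^{(i)})-\beta(a_k^{(i)})\big|^2. \tag{26}
$$

**Corollary 2.** *Let Assumption 1 hold, and let $N\ge C(n+m)n\tau^4\epsilon^{-3}\Lambda^9$. In the architecture of Theorem 1, choose measurably any weights that minimize (26) to within $\epsilon$. Then, on an independent test trajectory and for every $k_0\ge\tau$,*
$$
\frac1\tau\sum_{k=k_0}^{k_0+\tau-1}\mathbb E|\hat f_k-o_k|^2\le\omega(\tau)+8\tau\delta_n+6\epsilon.
$$
*The expectation includes the training data.*

The proof is in Section 6.3. Under a minorization condition, the recursion (12) needs neither resets nor stationarity.

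**Proposition 1.** *Suppose that $P(x,\cdot)\ge\kappa\nu$ for all $x$, where $\nu$ is a probability measure and $0<\kappa<1$. Run (12) on a nonzero closed subspace $V$, replacing $u_k$ by a fixed nonzero element of $V$ whenever it vanishes. Then*
$$
\sup_k\mathbb E\,\ell(\pi_k,u_k)\le\kappa^{-2}\sup_k\mathbb E\,r_k.
$$

*Proof.* Write $\mathcal F\rho=\kappa(\int\rho\,d\mu)\,d\nu/d\mu+(1-\kappa)\mathcal F'\rho$, where $\mathcal F'$ is positive and preserves integrals. Normalize $u_k$, and put $z=|\langle\sqrt{\pi_k},u_k\rangle|$. By the Cauchy–Schwarz inequality and (11) for $\mathcal F'$,
$$
z':=\Big\langle\sqrt{\mathcal F\pi_k},\sqrt{\mathcal F(u_k^2)}\Big\rangle\ge\kappa+(1-\kappa)z.
$$
As $z\ge z^2$, we obtain $1-z'^2\le(1-\kappa^2)(1-z^2)$. The first line of (23), with $u=z'u_k$, now gives
$$
\mathbb E\,\ell(\pi_{k+1},u_{k+1})\le(1-\kappa^2)\,\mathbb E\,\ell(\pi_k,u_k)+\mathbb E\,r_{k+1}.
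$$
Replacing a zero vector cannot increase the loss. Iteration proves the claim. □

## 5 Examples

### 5.1 Example 1: Hermite bases

We first bound $\delta_n$ by familiar quantities. Suppose that the $\pi_k$, $k<K$, have Lebesgue densities whose square roots lie in $H^1(\mathbb R^d)$. Let $\mathsf C$ be the covariance of the average of the laws of $x_0,\dots,x_{K-1}$. Let
$$
\mathsf J=\frac4K\sum_{k<K}\mathbb E\int\nabla\sqrt{\pi_k}\,(\nabla\sqrt{\pi_k})^\top dx
$$
be the mean Fisher information. Assume that both matrices are finite and nonsingular, and let $\sigma_1^2,\dots,\sigma_d^2$ be the eigenvalues of $\mathsf C\mathsf J$. Then, for every integer $p\ge0$,
$$
\delta_n\le\frac1{2(p+1)}\sum_{i=1}^d(\sigma_i-1)\qquad\text{whenever }n\ge\binom{d+p}{p}. \tag{27}
$$

To see this, choose centered linear coordinates in which $\mathsf C=\mathsf J=\operatorname{diag}(\sigma_i)$, as in balanced realization. The Hermite functions are the eigenfunctions of $\mathcal H=\sum_i(-\partial_i^2+x_i^2/4-1/2)$, with eigenvalue equal to the total degree. We have $\operatorname{tr}(\Sigma\mathcal H)=\sum_i(\sigma_i-1)/2$. If $\Pi$ projects onto degrees at most $p$, then $I-\Pi\preceq\mathcal H/(p+1)$, and (27) follows.

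Thus, if $\sum_i(\sigma_i-1)$ stays bounded as $d$ grows, the network of Theorem 1(i) has size polynomial in $d$ and $m$ at fixed $\tau$ and accuracy.

For a linear Gaussian system, each summand of (5) can be diagonalized exactly. Use the balanced coordinates of that time step, in which $\mathsf J$ is the inverse Kalman covariance. Averaging over the conditional mean gives the kernel
$$
\prod_{i=1}^d(2\pi\sigma_i)^{-1/2}\exp\Big(-\frac{\sigma_i(x_i-x_i')^2}8-\frac{(x_i+x_i')^2}{8\sigma_i}\Big).
$$
By Mehler's formula, its eigenfunctions are the Hermite functions. The eigenvalue for the multi-index $(j_i)$ is $\prod_i(1-\vartheta_i)\vartheta_i^{j_i}$, where $\vartheta_i=(\sigma_i-1)/(\sigma_i+1)$. In one dimension, the best Hermite weight at that step therefore has variance equal to the geometric mean of the prior and posterior variances.

### 5.2 Example 2: the memory factor is necessary

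The state is a triple $(t_k,z_k,b_k)$. The phase $t_k$ cycles through $1,\dots,\tau$. The marks $z_k$ are independent. Each equals $0$ with probability $1-\delta$, and is otherwise uniform on $\{\pm1\}^{m-1}$. Given a table $\chi:\{\pm1\}^{m-1}\to\{0,1\}$, extended by $\chi(0)=0$, the bit evolves by
$$
b_k=\begin{cases}\chi(z_k),&t_k=1,\\ b_{k-1}+\chi(z_k)\bmod2,&t_k\ne1.\end{cases} \tag{28}
$$
We take the stationary version, with uniform phase, and identify its finitely many states with points of $\mathbb R$. The sensor is $h=A\,(t,z)\in\mathbb R^m$ with a large gain $A$, and $R=I$. The statistic is $f=b$.

**Theorem 3.** *Let $\tau,W\ge1$, $0<\delta\le1/\tau$, $\epsilon>0$ and $n=2\tau$. There are $m\le C\log(2\tau W)$, $A$ and $\chi$ for which $\delta_n\le\delta$ and $\omega(\tau)\le\epsilon$, while every cell with at most $W$ weights satisfies*
$$
\mathbb E|\hat f_\tau-\beta(a_\tau)|^2\ge\tau\delta/200.
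$$

Hence the factor $4\tau$ in Theorem 1 cannot be replaced by $o(\tau)$ for any size bound polynomial in $(n,m,\tau,1/\epsilon)$.

### 5.3 Example 3: quadratically many weights are necessary

Let $n$ be even, and let $i_k$ be independent and uniform on $\{1,\dots,n/2\}$. For a binary table $\chi$, the state is $(i_k,b_k)$ with $b_k=\chi(i_{k-1},i_k)$. Take the stationary version, with the scalar sensor $h=Ai$, noise variance one, and $f=b$.

**Theorem 4.** *For every even $n$ and every $\epsilon>0$, there are $A$ and $\chi$ for which $\delta_n=0$ and $\omega(2)\le\epsilon$, while every cell with $WL\log(2W)\le cn^2$ satisfies*
$$
\mathbb E|\hat f_2-\beta(a_2)|^2\ge1/40.
$$

For $m=1$, $\tau=2$ and fixed accuracy, Theorem 1 uses $O(n^2\log^6n)$ weights. This is optimal up to logarithms among cells of polylogarithmic depth.

### 5.4 Discussion

The results compare a network with the best square-root basis. They do not say that this basis is always small. For a system made of independent copies, the eigenvalues at each time multiply, and the required $n$ can be exponential in the number of copies.

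Corollary 1 concerns expansions of $\sqrt{\pi_k}$ in the loss (3). We do not claim that these are more economical than every expansion of $\pi_k$ itself. Corollary 2 concerns global near-minimizers, and does not assert that gradient descent finds one. Finally, we have not shown that the powers of $\tau$ and $1/\epsilon$ in the size bounds are optimal.

## 6 Detailed Proofs of the Convergence Results

### 6.1 Proof of Lemma 2

**Step 1: moments.** Let $\mathbb H=L^2(\mathbb R^m;\mathbb R^n)$ and $Z=\mathbf c\sqrt{q(\cdot|X)}\in\mathbb H$. Then $\|Z\|_{\mathbb H}^2=|\mathbf c|^2\le2n$. For $b\in\mathbb H$, the Cauchy–Schwarz inequality in $y$ and the orthonormality of $\psi$ give
$$
\mathbb E\langle Z,b\rangle^2=\int\Big(\int b(y)\cdot\psi(x)\sqrt{q(y|x)}\,dy\Big)^2\mu(dx)\le\iint(b(y)\cdot\psi(x))^2dy\,\mu(dx)=\|b\|_{\mathbb H}^2.
$$
Since $(\mathbb E|\xi_1|)^{-2}<2$ and $\int G\,d\mu=I_n$, we also have $\mathbb E(\mathbf g\cdot a)^2\le2|a|^2$.

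Given $X$, the vector $\mathbf g$ is centered Gaussian, and its covariance has trace at most $4n$. By convexity, $\mathbb E\exp(|\mathbf g|^2/16n)\le\mathbb E\exp(\xi_1^2/4)=\sqrt2$. Hence
$$
U=\max_{i\le M}\max\{|\mathbf c_i|,|\mathbf g_i|\}\qquad\text{satisfies}\qquad\mathbb EU^2\le Cn\log M. \tag{29}
$$

In what follows, $a$ and $b$ range over the unit balls of $\mathbb R^n$ and $\mathbb H$. By (15), duality and homogeneity, (24) is equivalent to $\Delta\le\zeta$, where
$$
\Delta=\sup_{a,b}\Big|\frac1M\sum_i\langle Z_i,b\rangle|\mathbf g_i\cdot a|-\mathbb E\big[\langle Z,b\rangle|\mathbf g\cdot a|\big]\Big|.
$$

**Step 2: chaining.** Fix the sample. Define
$$
B^2=\sup_b\sum_i\langle Z_i,b\rangle^2+\sup_a\sum_i(\mathbf g_i\cdot a)^2,
$$
and the seminorms $\|b\|_Z=\max_i|\langle Z_i,b\rangle|$ and $\|a\|_{\mathbf g}=\max_i|\mathbf g_i\cdot a|$. The absolute value is $1$-Lipschitz. The Euclidean distance between the vectors $(\langle Z_i,b\rangle|\mathbf g_i\cdot a|)_{i\le M}$ for two pairs $(a,b)$ and $(a',b')$ is therefore at most
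$$
B\big(\|b-b'\|_Z+\|a-a'\|_{\mathbf g}\big). \tag{30}
$$

We use the dual Sudakov inequality [9, Section 3.3]. It states that a Euclidean unit ball can be covered by $\exp(C(\mathbb E\|\gamma\|_*/t)^2)$ balls of radius $t$ in any seminorm $\|\cdot\|_*$, where $\gamma$ is standard Gaussian. Each of our seminorms factors through a space of dimension at most $M$. Each is at most $U$ times the Hilbert norm, and has Gaussian mean at most $CU\sqrt{\log M}$. Combining the inequality with the volume bound, the logarithm of either covering number is at most
$$
\min\Big\{\frac{CU^2\log M}{t^2},\ M\log\Big(1+\frac{2U}t\Big)\Big\}.
$$

Use the second bound for $t\le U/\sqrt M$ and the first for $U/\sqrt M<t\le2U$. The integral of the square root over $(0,2U]$ is then at most $CU\log^{3/2}M$. By (30) and Dudley's entropy bound [9, Chapter 11], independent random signs $\varepsilon_i$ satisfy
$$
\mathbb E_\varepsilon\sup_{a,b}\Big|\sum_i\varepsilon_i\langle Z_i,b\rangle|\mathbf g_i\cdot a|\Big|\le CBU\log^{3/2}M. \tag{31}
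$$
The same bound holds for $\sum_i\varepsilon_i\langle Z_i,b\rangle^2$ and $\sum_i\varepsilon_i(\mathbf g_i\cdot a)^2$, whose increments obey (30) with an extra factor two.

**Step 3: conclusion.** Symmetrize the two sums in $B^2$. Using Step 1, the bounds just proved and the Cauchy–Schwarz inequality, we get
$$
\mathbb EB^2\le3M+C(\mathbb EB^2)^{1/2}\sqrt n\,\log^2M.
$$
The expectation is finite, and $M\ge n\log^4M$ when $C_1$ is large. Thus $\mathbb EB^2\le CM$. Symmetrization and (31) now give
$$
\mathbb E\Delta\le C\sqrt{n/M}\,\log^2M\le\zeta/3,
$$
again for large $C_1$. By Markov's inequality, each of the events $\{\Delta>\zeta\}$ and $\{U^2>3\mathbb EU^2\}$ has probability at most $1/3$. Any realization outside both proves the lemma. □

### 6.2 Proof of Lemma 3

We use four building blocks.

- *Absolute values and maxima* are computed exactly. The maximum of $M$ numbers needs size $O(M)$ and depth $O(\log M)$.
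- *Products* of two numbers in $[-B,B]$, $B\ge1$, are computed within $\alpha\in(0,\frac12]$ with size $O(\log(B/\alpha))$. Squaring on $[0,1]$ is computed within $\alpha$ with size $O(\log(1/\alpha))$, by a map into $[0,1]$. These are [20, Propositions 2 and 3], after scaling.
- *Exponentials.* For $z\le0$ and $J=2^p$, we have $0\le e^z-(1+z/J)_+^J\le1/J$. Compute the power by $p$ approximate squarings, each with error $J^{-2}$. Squaring is $2$-Lipschitz on $[0,1]$, so the total error is at most $2/J$. The size is $O(p^2)$.
- *Reciprocals.* Let $\iota$ interpolate $1/z$ linearly at nodes in geometric progression with ratio $1+\alpha$, and let it be constant outside their range. Within that range, $1\le z\,\iota(z)\le1+\alpha^2/(4+4\alpha)$. One unit per node suffices.

All ranges and inverse accuracies below are bounded by a fixed power of $2n/\zeta$. Each product or exponential therefore has size and depth $O(\Lambda_0^2)$.

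**The update.** Take the realization in Lemma 2. Let $q_*(y)=\max_iq(y|X_i)$, so that $\int q_*\,dy\le M$. The functions
$$
l_i(y)=\tfrac12y^\top R^{-1}h(X_i)-\tfrac14h(X_i)^\top R^{-1}h(X_i)
$$
are affine in $y$, and
$$
b(a,y):=\frac{\hat\eta(a,y)}{\sqrt{q_*(y)}}=\frac1M\sum_i\mathbf c_i\exp\Big(l_i(y)-\max_jl_j(y)\Big)|\mathbf g_i\cdot a|.
$$

Put $\alpha=\zeta/(4\sqrt{nM})$. With one maximum, $M$ exponentials and $M$ products, compute a vector $\tilde b$ such that $|\tilde b-b|_1\le\alpha$ for all $a\in\mathcal A$ and all $y\in\mathbb R^m$. By Lemma 2, $z:=|\tilde b|_1\le z_*:=Cn^{3/2}\log M$, where we take $z_*\ge1$.

Let $\iota$ be the reciprocal block with nodes $\alpha,2\alpha,4\alpha,\dots$, continued beyond $z_*$. Define $\Phi(a,y)$ as an approximation of $\iota(z)\tilde b$ with $\ell^1$ error at most $\alpha/z_*$. This needs $n$ more products. There are two cases.

If $z\ge\alpha$, then $z\,\iota(z)\in[1,9/8]$, and so $\Phi(a,y)\in\mathcal A$. Set $\theta=\sqrt{q_*(y)}/\iota(z)$. Since $1/\iota(z)\le z\le z_*$, we have $|b-\Phi/\iota(z)|\le2\alpha$.

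If $z<\alpha$, set $\theta=0$. Then $|b|\le2\alpha$.

This proves (b). In both cases $|\hat\eta-\theta\Phi|\le2\alpha\sqrt{q_*(y)}$. Hence
$$
\Big(\int|\hat\eta-\theta\Phi|^2dy\Big)^{1/2}\le2\alpha\sqrt M=\frac\zeta{2\sqrt n}\le\zeta|a|\qquad(a\in\mathcal A).
$$
Together with (24), this proves (a).

**The readout.** We have $0\preceq H_f\preceq I$, and $|a|^2\in[1/(4n),4]$ on $\mathcal A$. With $2n$ products, compute $a^\top H_fa$ and $|a|^2$ within $\zeta/(100n)$. The ratio of the computed values differs from the true ratio by at most $\zeta/10$.

Apply a reciprocal block of ratio $1+\zeta$ on $[1/(5n),5]$. It has $O(\Lambda_0/\zeta)$ units and adds error at most $\zeta/4$. A final product with error $\zeta/4$, followed by clipping, proves (c).

The linear maps defined by $\mathbf c_i$, $\mathbf g_i$, $l_i$ and $H_f$ use $O(M(n+m))$ weights, since $M\ge n$. All the blocks together have size $O(M\Lambda_0^2)$ and depth $O(\Lambda_0^2)$. The wiring does not depend on the system. □

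### 6.3 Proof of Corollary 2

For a class of $[0,1]$-valued functions with pseudo-dimension $D$, the expected uniform deviation of the empirical squared loss is at most $C\sqrt{D/N}$. This follows from [18, Theorems 2.6.7 and 2.14.1], because the loss is bounded and Lipschitz.

Let $\mathcal L=K^{-1}\sum_{k<K}(\mathrm{mmse}_k+\mathcal E_k)$ be the population version of (26). Apply the deviation bound at each time $k<K$. By (8) and the size bounds in Theorem 1, we may take $D\le C(n+m)n\tau^4\epsilon^{-1}\Lambda^9$. Our choice of $N$ then gives $\mathbb E\sup|\hat{\mathcal L}-\mathcal L|\le\epsilon/2$, where the supremum is over all weights.

Compare the trained weights with those of Theorem 1. The expected value of $\mathcal L$ for the former exceeds its value for the latter by at most $2\epsilon$. The trained cell therefore satisfies
$$
\frac1{2\tau}\sum_{j<2\tau}\mathbb E\,\mathcal E_j\le4\tau\delta_n+3\epsilon.
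$$
Among any $\tau$ consecutive times $k\ge\tau$, each of the ages $\tau,\dots,2\tau-1$ occurs exactly once. Averaging (25) over these times proves the corollary. □

### 6.4 Proofs of Theorems 3 and 4

Both proofs use the following counting lemma.

**Lemma 4.** *Fix $N$ input sequences in $(\mathbb R^m)^k$, and give them independent uniform labels $\chi_1,\dots,\chi_N\in\{0,1\}$. Let $\mathcal C$ be the set of all cells, of any architecture, with $k^2WL\log(2kWm)\le cN$. If $c$ is a sufficiently small absolute constant, then*
$$
\mathbb E\inf_{\mathcal C}\frac1N\sum_{i=1}^N\big|\chi_i-\beta(a_k^{(i)})\big|^2\ge\frac1{32}.
$$

*Proof.* We may assume that $\mathcal C$ is nonempty, so $N\ge12$ when $c$ is small. There are at most $\exp(CW\log(2Wm))$ architectures with at most $W$ weights. Hence $\mathcal C$ contains at most $e^{CcN}$ architectures.

Threshold each output at $1/2$. By (8) and Sauer's lemma [16], one architecture produces at most $(e/(Cc))^{CcN}$ binary patterns on the given inputs. For small $c$, the whole class thus produces at most $e^{N/16}$ patterns.

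By Hoeffding's inequality [8], a fixed pattern agrees with at least $3N/4$ labels with probability at most $e^{-N/8}$. So, with probability at least $1-e^{-N/16}\ge1/2$, every cell misclassifies at least $N/4$ inputs. Each such input contributes a squared error of at least $1/4$. □

*Proof of Theorem 3.* Let $V$ be spanned by the indicators of the $2\tau$ states with $z=0$. Then $r_k=P[z_k\ne0|\mathcal Y_k]$, so $\mathbb E\,r_k=\delta$. By (6) and the last inequality of Corollary 1, $\delta_n\le\delta$.

The bit $b_\tau$ is determined by $(t_j,z_j)_{1\le j\le\tau}$. Rounding the coordinates of $y_j/A$ recovers all these variables, except with probability at most $2\tau m\,e^{-A^2/8}$. Thus $\omega(\tau)\le\mathrm{mmse}_\tau\to0$ as $A\to\infty$, uniformly in $\chi$.

Choose $m\le C\log(2\tau W)$ so that $\tau^2W^2\log(2\tau Wm)\le c\,2^{m-1}$. Since $L\le W$, Lemma 4 with $k=\tau$ and $N=2^{m-1}$ covers every cell with at most $W$ weights.

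For $1\le t\le\tau$ and $\tau-t<j\le\tau$, let $E_{t,j}$ be the event that $t_\tau=t$ and that $z_j$ is the only nonzero mark among $z_1,\dots,z_\tau$. These events are disjoint, and their total probability is
$$
\frac{\tau+1}2\,\delta(1-\delta)^{\tau-1}\ge\frac{\tau\delta}{2e}.
$$
On $E_{t,j}$, (28) gives $b_\tau=\chi(z_j)$. Given this event and the noise $w_{1:\tau}$, the mark $z_j$ is uniform on the cube. It indexes $2^{m-1}$ input sequences, which do not depend on $\chi$.

Let $\chi$ be uniformly random. Apply Lemma 4 conditionally, and note that an infimum of averages is at least the average of the infima. This gives
$$
\mathbb E_\chi\inf_{\text{cells}}\mathbb E|b_\tau-\beta(a_\tau)|^2\ge\frac{\tau\delta}{64e}>\frac{\tau\delta}{175}.
$$
Some table $\chi$ attains at least this mean. Finally,
$$
\mathbb E|\hat f_\tau-\beta(a_\tau)|^2=\mathbb E|b_\tau-\beta(a_\tau)|^2-\mathrm{mmse}_\tau.
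$$
Taking $A$ large enough at the outset proves the theorem. □

*Proof of Theorem 4.* The signal has at most $n$ states, so $\delta_n=0$. As above, $\omega(2)\le\mathrm{mmse}_2\to0$ as $A\to\infty$, uniformly in $\chi$. Fix $A$ so that $\mathrm{mmse}_2\le\min\{\epsilon,1/160\}$.

Given $(w_1,w_2)$, the pair $(i_1,i_2)$ is uniform. It indexes $N=n^2/4$ input sequences, with labels $\chi(i_1,i_2)$. After decreasing $c$, Lemma 4 with $k=2$ and $m=1$ covers all the cells in the statement. The same averaging argument gives a table for which every such cell has $\mathbb E|b_2-\beta(a_2)|^2\ge1/32$. Subtracting $\mathrm{mmse}_2$ leaves at least $1/40$. □

## 7 Conclusion

Passing to the square root makes the filter recursion nonexpansive in a Hilbert norm. Projection errors then add without amplification, and the choice of basis becomes an eigenvalue problem. The same change turns the recursion into a layer of rectifiers. For bounded statistics, a ReLU network with nearly linearly many units therefore matches the best square-root basis up to a factor of the order of the memory length, and that factor is necessary at polynomial size. For stationary signals the guarantee holds on the whole timeline, with the additional term $\omega(\tau)$.

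Two directions remain. One is to identify systems for which gradient-based training reaches the near-minimizers in Corollary 2. The other is to exploit spatial locality in large systems, where no small global basis exists.
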